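# The number of linear subproblems needed to check local optimality in the concave piecewise linear network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vertex of the concave piecewise linear network flow problem with $m_1$ active arcs is locally optimal exactly when it is optimal for $2^{m_1}$ associated linear problems. Nie, Wang and Huang showed that at a nondegenerate vertex one of these problems per nonbasis arc is enough. We determine how far this number can be reduced when the problems are selected independently of the cost slopes. At nondegenerate vertices of networks whose simple minors have at most $d\ge2$ edges per node, the worst-case number lies between $2d-2$ and $24d-20$, whatever the size of the network. In particular, 52 problems suffice at a nondegenerate vertex of a planar network. At a general vertex, let the active arcs lie in $h$ components of the forest of arcs that are strictly between their bounds. The worst-case number is then $(\Theta(\log(2m_1/h)))^h$. Finally, at some degenerate vertices of networks with $m$ arcs, every exact condition given by linear inequalities in the slopes and auxiliary multipliers has $2^{\Omega(m/\log m)}$ inequalities. No complexity assumption is used.

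**Keywords:** concave piecewise linear; network flow problem; local optimality condition; degeneracy; lower bound; graph minor

**Mathematics Subject Classification:** 90C26, 90C35, 90C46, 05C83

## 1. Introduction

Economies of scale make the cost of a network flow concave, and piecewise linear functions are a common model for such costs. Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, whose underlying graph is connected. Given supplies $b_i$ and capacities $u_{ij}>0$, the concave piecewise linear network flow problem (CPLNFP) is

$$
\begin{aligned}
\min\ & \sum_{(i,j)\in A} f_{ij}(x_{ij})\\
\text{s.t. } & \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i,\quad i\in N,\\
&0\le x_{ij}\le u_{ij},\quad (i,j)\in A.
\end{aligned}\tag{1.1}
$$

Each $f_{ij}$ is continuous and piecewise linear, with strictly decreasing real slopes. Since the problem is nonconvex, practical methods such as those in [1, 2] aim at locally optimal vertices.

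An arc is *active* at a vertex $v$ if its flow is at a breakpoint inside $(0,u_{ij})$. Choosing one of the two adjacent segments on each of the $m_1$ active arcs gives a linear network flow problem (NFP). The traditional local optimality condition asks that $v$ be optimal for all $2^{m_1}$ of these problems. For a nondegenerate vertex, Nie, Wang and Huang [3] identified, for each nonbasis arc, a problem in which its reduced cost is extreme. Their choice does not depend on the values of the slopes, and it leaves at most $m-n+1$ problems. They left degenerate vertices for further study.

In this paper, we study the least number $\kappa(v)$ of these linear NFPs that decide local optimality for all values of the slopes. Logarithms are to base 2. We obtain three results.

- **General vertices (Theorem 1).** The arcs strictly between their bounds form a forest. If $h\ge1$ of its components contain active arcs, then the worst-case value of $\kappa(v)$ lies between $(\frac13\log(2m_1/h))^h$ and $(3\log(2m_1/h))^h$. A nondegenerate vertex with active arcs has $h=1$.
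- **Nondegenerate vertices of sparse networks (Theorem 2).** If every simple minor of $G$ has at most $d$ edges per node, where $d\ge2$ is an integer, then the worst-case value lies between $2d-2$ and $24d-20$. Moreover, $\kappa$ is bounded at the nondegenerate vertices of a class of networks exactly when the class excludes a minor. One degree of degeneracy makes $\kappa$ unbounded even on planar networks.
- **Arbitrary linear conditions (Theorem 3).** At some degenerate vertices, every system of linear inequalities in the slopes and auxiliary variables that characterizes local optimality has size $2^{\Omega(m/\log m)}$.

The closest earlier work on degenerate vertices concerns running time. An active arc behaves like a negative undirected edge, and Arkin and Papadimitriou [4] proved that detecting negative cycles in mixed graphs is NP-hard. Király [5] gave an $O(2^hn^4)$ algorithm when the negative edges form $h$ trees.

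We translate $\kappa(v)$ into a question about orientations of trees. After this translation, the case $h=1$ of Theorem 1 follows, up to constants, from two known facts. Trees embed isometrically in $\ell_\infty$ with logarithmically many coordinates [6, 7], and there are lists of node pairs in a tree of which no orientation connects more than an $O(1/\log n)$ fraction [8]. Lemmas 3 and 4 are versions of these facts with explicit constants. Theorem 2 needs different arguments: for arbitrary edge lengths, the $\ell_\infty$-dimension is unbounded even on planar graphs of treewidth three [9]. Theorem 3 is proved by a reduction from a theorem of Göös, Jain and Watson [10].

Section 2 gives the translation, and section 3 proves the bounds.

## 2. Preliminaries

### 2.1. Basic concepts

Fix a vertex $v$ of the feasible domain. An arc $e$ is *free* if $0<v_e<u_e$, and *bound* otherwise. Active arcs are free. The free arcs form a forest on $N$, and we call its components *blocks*. The *degree of degeneracy* $\delta$ is the number of blocks minus one, so $v$ is nondegenerate when $\delta=0$.

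As in [3], $\Phi(v)$ is the set of tuples $\varphi$ that select, for every arc $e$, a segment containing $v_e$. We write $c^\varphi$ for the vector of selected slopes, and $P(\varphi)$ for the problem of minimizing $c^\varphi\cdot x$ under the constraints of (1.1). By [3, Theorem 1], $v$ is locally optimal if and only if it is optimal for $P(\varphi)$ for every $\varphi\in\Phi(v)$.

**Definition 1.** *Fix the network, the supplies, the capacities, the breakpoints and $v$. A set $Q\subseteq\Phi(v)$ is a test set if, for every choice of the slopes, optimality of $v$ for all $P(\varphi)$ with $\varphi\in Q$ implies that $v$ is locally optimal. The least size of a test set is $\kappa(v)$.*

An active arc $e$ has a left slope $c_e^-$ and a right slope $c_e^+<c_e^-$ at $v_e$. We identify $\varphi$ with an orientation of the active arcs: $e$ keeps its own direction if $\varphi$ selects $c_e^+$, and is reversed if $\varphi$ selects $c_e^-$.

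All our lower bounds use the following *standard vertex*. Take a network with a chosen forest. Give each forest arc capacity 2 and flow 1, with a breakpoint at 1 if it is to be active. Give every other arc capacity 1 and flow 0, and let $b_i$ be the net outflow at node $i$. This flow is a vertex because its free arcs contain no cycle.

### 2.2. Elementary directions

Let $G_v$ be the digraph whose nodes are the blocks and whose arcs are the bound arcs, with the saturated ones reversed. Loops are allowed. A simple directed cycle of $G_v$ lifts to a cycle of $G$: in each block that it visits, join the entry node to the exit node by the tree path.

**Definition 2.** *The signed incidence vector $g$ of such a lifted cycle is an elementary direction. A tuple $\varphi$ fits $g$ if it orients every active arc of the cycle in the direction of traversal.*

At a nondegenerate vertex, the elementary directions are the derived cycles of [3]. Since $c_e^+<c_e^-$, the tuples that fit $g$ are exactly those that minimize $c^\varphi\cdot g$.

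**Lemma 1.** *The vertex $v$ is optimal for $P(\varphi)$ if and only if $c^\varphi\cdot g\ge0$ for every elementary direction $g$.*

*Proof.* Elementary directions are feasible directions at $v$. Conversely, the absolute values of a feasible direction $y$ on the bound arcs form a nonnegative circulation in $G_v$. Decompose this circulation into simple cycles and subtract the corresponding multiples of their lifts from $y$. The remainder is a circulation supported on a forest, so it is zero. Thus the elementary directions generate the cone of feasible directions. □

**Lemma 2.** *A set $Q$ is a test set if and only if every elementary direction is fitted by a member of $Q$.*

*Proof.* ⇐ For every $g$, the minimum of $c^\varphi\cdot g$ over $\Phi(v)$ is attained in $Q$. Now apply Lemma 1.

⇒ Fix $g$ and start from arbitrary slopes. Let $\eta>0$ be smaller than every gap $c_e^--c_e^+$. Add a linear term to the cost of one bound arc of $g$, so that $\min_\varphi c^\varphi\cdot g=-\eta$. Then $c^\varphi\cdot g>0$ whenever $\varphi$ does not fit $g$.

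On each bound arc $e$ outside $g$, add $Mx_e$ to the cost if $v_e=0$, and add $-Mx_e$ if $v_e=u_e$. Every other elementary direction uses such an arc, so for large $M$ it has positive cost under every $\varphi$. For these slopes,

$$
v\text{ is optimal for }P(\varphi)\iff\varphi\text{ does not fit }g.\tag{2.1}
$$

Some tuple fits $g$, so $v$ is not locally optimal. A test set must therefore contain a tuple that fits $g$. □

Only the slopes of bound arcs were changed in this proof. Knowing the slopes of all free arcs would therefore not reduce the number of problems needed.

**Example 1.** Examples 1 and 3 of [3] consider a vertex with active basis arcs $(1,2),(2,3),(2,4),(3,5),(5,6)$. The arc $(3,4)$ is empty, and $(1,3),(4,6)$ are saturated. The three elementary directions follow the tree paths
$$1\to2\to3,\qquad 4\to2\to3,\qquad 4\to2\to3\to5\to6.$$
The orientation that reverses only $(2,4)$ fits all three. Hence one of the 32 linear NFPs decides local optimality. With the costs given in [3], its reduced costs are $r_{13}=-1$, $r_{34}=0$ and $r_{46}=1$, which are the three extreme values found there.

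## 3. Bounds for local optimality conditions

We first bound $\kappa(v)$ at an arbitrary vertex, and then at a nondegenerate vertex of a sparse network. The last subsection treats conditions that need not come from test sets.

### 3.1. General vertices

**Theorem 1.** *Let $1\le h\le m_1$ be integers.*

*(i) If $v$ has $m_1$ active arcs, lying in exactly $h$ blocks, then $\kappa(v)\le(3\log(2m_1/h))^h$.*

*(ii) Let $D=\lfloor\log(m_1/h+3)\rfloor-1$. There is such a vertex, with $\delta=h-1$, for which*
$$
\kappa(v)\ge(\sqrt2D)^h\ge\left(\tfrac13\log(2m_1/h)\right)^h.\tag{3.1}
$$

*(iii) There is also such a vertex that satisfies (3.1), has $\delta=2h-1$, and belongs to a network of treewidth at most four. For $h=1$ this network is planar.*

The proof uses two lemmas on a single tree. The first follows the separator argument of [6], and the second is a form of the tightness result of [8].

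**Lemma 3.** *A tree with $q\ge1$ edges has a family of at most $3\log(2q)$ orientations such that, for all nodes $s,t$, one of them directs the tree path from $s$ to $t$.*

*Proof.* For $q=1$, two orientations suffice. For $q\ge2$, we prove the bound $3\lceil\log q\rceil$ by induction.

Choose a node $z$ whose removal leaves components with at most $\lceil q/2\rceil$ nodes each. Regard the components as groups, and merge the two smallest groups while there are more than three. This preserves the size bound. Adding $z$ to each group gives three edge-disjoint subtrees, possibly edgeless, with at most $\lceil q/2\rceil$ edges each.

For $i=1,2,3$, direct the $i$th subtree toward $z$ and the other two away from $z$. These orientations handle all pairs that contain $z$ or lie in different subtrees. Every remaining pair lies in one subtree with at least two edges. By induction, $3(\lceil\log q\rceil-1)$ further orientations handle these subtrees simultaneously. □

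**Lemma 4.** *In the complete binary tree of height $D\ge1$, there is a random pair $(s,t)$ of distinct leaves such that any fixed orientation directs the path from $s$ to $t$ with probability at most $1/(\sqrt2D)$.*

*Proof.* Choose uniformly a height $j\in\{1,\dots,D\}$, a node $x$ of height $j$, and an ordering of its two children. Choose $s$ uniformly among the leaves below the first child, and $t$ independently and uniformly among those below the second.

Fix an orientation. For a nonroot node $x$, let $\mu_x$ be the fraction of leaves below $x$ whose path to the parent of $x$ is directed, in either sense. Thus $\mu_x=1$ at a leaf. Put $\mu_x=0$ at the root.

Let $x$ have children $l,r$ with $\mu_l\ge\mu_r$. Put $\gamma_x=\mu_l\mu_r$ if exactly one child edge points toward $x$, and $\gamma_x=0$ otherwise. Given that $x$ is chosen, the probability in question is $\gamma_x/2$. We claim that

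$$
\gamma_x\le\sqrt2\left(\frac{\mu_l^2+\mu_r^2}{2}-\mu_x^2\right).\tag{3.2}
$$

We always have $\mu_x\le(\mu_l+\mu_r)/2$, so the right side is nonnegative. If exactly one child edge points toward $x$, then a parent edge of $x$ can continue only one of the two child edges. Hence $\mu_x\le\mu_l/2$, and the bracket is at least $\mu_l^2/4+\mu_r^2/2\ge\mu_l\mu_r/\sqrt2$. This proves (3.2).

Average (3.2) over the nodes of height $j$ and sum over $j$. The right sides telescope to $\sqrt2$. The probability is therefore at most $\sqrt2/(2D)$. □

*Proof of Theorem 1.* (i) Contract the inactive arcs in the $h$ blocks. This gives trees with $q_1,\dots,q_h$ edges, where $\sum q_i=m_1$. Apply Lemma 3 to each tree and take all combinations of the resulting orientations. An elementary direction meets each block in at most one path, so some combination fits it. By Lemma 2, the inequality of arithmetic and geometric means, and the concavity of the logarithm,
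$$\kappa(v)\le\prod_{i=1}^h3\log(2q_i)\le(3\log(2m_1/h))^h.$$

(ii) Let the forest consist of complete binary trees $T_1,\dots,T_h$ of height $D$. In each tree, make all arcs active except one of the two at the root. This gives $h(2^{D+1}-3)\le m_1$ active arcs. For every $i$, add a bound arc from each leaf of $T_i$ to each different leaf of $T_{i+1}$, with indices modulo $h$. Finally, attach pendant active arcs to the root of $T_1$ until there are exactly $m_1$ active arcs. The standard vertex has $\delta=h-1$.

Draw independent pairs $(s_i,t_i)$ in the $h$ binary trees by Lemma 4. The bound arcs $(t_i,s_{i+1})$ define an elementary direction $g$ that runs from $s_i$ to $t_i$ in $T_i$.

A path between leaves uses both root arcs or neither. Any $\varphi$ thus extends to the inactive root arcs so that it fits $g$ exactly when all $h$ paths are directed from $s_i$ to $t_i$. By independence,

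$$
\Pr[\varphi\text{ fits }g]\le(\sqrt2D)^{-h}\qquad\text{for every }\varphi.\tag{3.3}
$$

Lemma 2 and a union bound give the first inequality in (3.1). The second follows from $\log(2m_1/h)<D+3\le4D$.

(iii) Replace the arcs from $T_i$ to $T_{i+1}$ by a new node $w_i$, with bound arcs from the leaves of $T_i$ to $w_i$ and from $w_i$ to the leaves of $T_{i+1}$. There are now $2h$ blocks, and the proof of (3.3) is unchanged.

Put $w_0=w_h$ and arrange the bags $\{w_{i-1},w_i,w_h\}$ in a path. To the $i$th bag attach a width-one decomposition of the $i$th tree, with these three nodes added to all its bags. The resulting decomposition has width at most four. For $h=1$ the underlying graph is a tree with one extra node, and such a graph is planar. □

When $h=m_1$, the elementary directions in (ii) realize every sign pattern on the active arcs. In that case none of the $2^{m_1}$ linear NFPs can be omitted.

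**Remark 1.** Adaptivity and randomization do not avoid the lower bound. Suppose that a procedure learns about the slopes of bound arcs only through at most $k$ questions of the form "is $v$ optimal for $P(\varphi)$?". Suppose also that it decides local optimality correctly with probability at least $2/3$.

Compare slopes for which every answer is yes with the slopes in (2.1) for the random direction $g$. With the same random bits, the two runs agree unless a question in the first run fits $g$. By (3.3), this requires $k\ge\frac13(\sqrt2D)^h$.

### 3.2. Nondegenerate vertices of sparse networks

**Definition 3.** *A network or graph is $d$-sparse if every simple minor of its underlying undirected graph has at most $d$ times as many edges as nodes.*

Planar graphs are 3-sparse, and graphs of treewidth at most $d$ are $d$-sparse. Graphs with no $K_r$ minor are $O(r\sqrt{\log r})$-sparse [11, 12].

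**Theorem 2.** *Let $d\ge2$ be an integer.*

*(i) Some network of treewidth at most $d$ has a nondegenerate vertex with $\kappa(v)\ge2d-2$.*

*(ii) Every nondegenerate vertex of a $d$-sparse network has $\kappa(v)\le24d-20$.*

*Proof of (i).* Put $t=d-1$. We build a tree together with a collection of *states* $(x,Z)$, where $x$ is a node and $Z$ is a set of at most $t$ other nodes. At level 0 there is one node $x_0$ and one state $(x_0,\emptyset)$.

Every state $(x,Z)$ with $|Z|<t$ and level less than $2t^2$ is expanded. To expand it, attach two new children $y,y'$ to $x$, and create the following four states at the next level:
$$(y,Z),\qquad(y,Z\cup\{y'\}),\qquad(y',Z),\qquad(y',Z\cup\{y\}).$$
Make all tree arcs active. Include the bound arcs $(x,z)$ and $(z,x)$ whenever some state $(x,Z)$ has $z\in Z$. The standard vertex is nondegenerate.

Give the state $(x,Z)$ the bag $\{x\}\cup Z$, together with $y,y'$ if the state is expanded. Every arc lies in a bag. Every node is introduced in one bag, and it occurs in another bag only if it occurs in the parent of that bag. The bags therefore form a tree decomposition, of width at most $t+1=d$.

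Suppose that $Q$ is a test set with $|Q|<2t$. For distinct nodes $x,z$, let $I(x,z)$ be the set of members of $Q$ that direct the tree path between $x$ and $z$, in either sense. Call a state $(x,Z)$ *separated* if the sets $I(x,z)$, $z\in Z$, are pairwise disjoint. Define
$$\pi(x,Z)=\sum_{z\in Z}|I(x,z)|+2t(t-|Z|).$$

We claim that every expanded separated state has a separated successor with smaller $\pi$. For $z\in Z$, the paths from $z$ to $y$ and to $y'$ pass through $x$. Hence $I(y,z)$ and $I(y',z)$ are subsets of $I(x,z)$. There are two cases.

- **Case 1:** Some $\varphi\in I(y,y')$ belongs to $I(x,z)$ for some $z\in Z$. Under $\varphi$, exactly one of the edges $xy,xy'$ points toward $x$. The directed path between $z$ and $x$ therefore fails to extend to one of the two children, say $y$. Then $I(y,z)$ is a proper subset of $I(x,z)$, and $(y,Z)$ is the required successor.
- **Case 2:** $I(y,y')$ is disjoint from every $I(x,z)$. Then $(y,Z\cup\{y'\})$ is separated, and $\pi$ changes by at most $|Q|-2t<0$.

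Start at $(x_0,\emptyset)$, where $\pi=2t^2$, and follow such successors. At level $\ell$ we have $\pi\le2t^2-\ell$. As long as $|Z|<t$ we also have $\pi>0$, so the current state is expanded. We therefore reach a separated state $(x,Z)$ with $|Z|=t$.

For each $z\in Z$, both $(x,z)$ and $(z,x)$ are bound arcs, so Lemma 2 gives $|I(x,z)|\ge2$. These $t$ sets are disjoint. Hence $|Q|\ge2t$, a contradiction. □

For (ii), we shrink the basis tree by the rake and compress operations of tree contraction [13], and choose the orientations while undoing the contractions. A similar greedy reversal is used to color graphs of bounded twin-width [14]. To make the induction work, each node carries a second sign vector in addition to the orientations of its parent edge.

Let $T$ be a rooted spanning tree of a simple graph $H$, and regard each node as its own ancestor. Each edge $xy$ of $H$ has two *sides*.

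- If neither end is an ancestor of the other, the side of $x$ consists of the ancestors of $x$ that are not ancestors of $y$. The side of $y$ is defined symmetrically.
- If $y$ is an ancestor of $x$, the side of $x$ consists of all nodes on the tree path, including $y$. The side of $y$ is empty.

Suppose that every node $x$ has vectors $\rho(x),\sigma(x)\in\{-1,1\}^k$. A coordinate $i$ *serves* the edge $xy$ if

$$
\sigma_i(x)=-\sigma_i(y),\qquad \rho_i=\sigma_i(x)\text{ on the side of }x,\qquad\rho_i=\sigma_i(y)\text{ on the side of }y.\tag{3.4}
$$

**Lemma 5.** *Let $H$ be $d$-sparse for an integer $d\ge2$, and put $\Delta=6d-5$ and $k=2\Delta$. The vectors can be chosen so that*

*(a) at each node $x$, the vectors $\rho(x)$ and $\sigma(x)$ agree in at most $\Delta$ coordinates;*

*(b) every edge of $H$ is served by some coordinate.*

*Proof.* We use induction on the number $\nu$ of nodes. For $\nu=1$, take $\sigma=-\rho$. Now let $\nu\ge2$.

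**Step 1: choice of a node.** Call a nonroot node *eligible* if it is a leaf or an only child, and let $\lambda$ be the number of eligible nodes. There are at most $\lambda$ leaves, at most $\lambda$ nodes with exactly one child, and at most $\lambda-1$ nodes with several children. Hence $\nu\le3\lambda-1$.

The root has degree at least one in $H$, and every other ineligible node has degree at least two. Since $H$ has at most $d\nu$ edges,
$$\sum_{x\text{ eligible}}(\deg_Hx-2)\le2(d-1)\nu+1<6(d-1)\lambda.$$
Some eligible node $x$ therefore has degree at most $\Delta$. Let $p$ be its parent.

**Step 2: definition of the vectors.** Contract $x$ into $p$ in both $H$ and $T$, deleting the loop and merging parallel edges. The resulting graph is $d$-sparse, so induction gives vectors for all nodes other than $x$. We keep these vectors.

For each neighbor $y\ne p$ of $x$, choose a coordinate $i(y)$ that serves $py$ in the contracted graph. Let $C$ be the set of chosen coordinates, so that $|C|\le\Delta-1$. By (a), $\rho(p)$ and $\sigma(p)$ differ in at least $\Delta$ coordinates. Choose one such coordinate $i^*\notin C$, and define

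$$
\rho_i(x)=\begin{cases}\sigma_i(p),&x\text{ is a leaf and }i\in C,\\ \rho_i(p),&\text{otherwise},\end{cases}
\qquad
\sigma_i(x)=\begin{cases}\sigma_i(p),&i\in C,\\ \rho_i(p),&i=i^*,\\ -\rho_i(x),&\text{otherwise}.\end{cases}
$$

These two vectors can agree only on $C\cup\{i^*\}$, so (a) holds.

**Step 3: verification of (b).** The edge $xp$ is served by $i^*$, because
$$\sigma_{i^*}(x)=\rho_{i^*}(x)=\rho_{i^*}(p)=-\sigma_{i^*}(p).$$
For the other edges there are two cases.

- **Case 1:** $x$ is a leaf. Edges not incident with $x$ have the same sides before and after the contraction, so they remain served. Consider an edge $xy$ with $y\ne p$. The side of $x$ consists of $x$ and the side of $p$ for the contracted edge $py$. The side of $y$ is contained in its side for $py$. For $i=i(y)$ we have $\rho_i(x)=\sigma_i(x)=\sigma_i(p)$, so $i$ serves $xy$.
- **Case 2:** $x$ is not a leaf, so it is the only child of $p$. Apart from $x$ and $p$ themselves, these two nodes have the same ancestors and the same descendants. The contraction therefore maps each side of an edge other than $xp$ into the corresponding side of its image. Since $\rho(x)=\rho(p)$, an edge not incident with $x$ is served by any coordinate that serves its image. An edge $xy$ with $y\ne p$ is served by $i(y)$, because $\sigma(x)$ and $\sigma(p)$ also agree in that coordinate.

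This completes the induction. □

*Proof of Theorem 2 (ii).* Apply Lemma 5 to the underlying simple graph of $G$ and the spanning tree of free arcs. For each coordinate $i$, direct the edge between a nonroot node $z$ and its parent upward if $\rho_i(z)=1$, and downward otherwise.

By (3.4), if $i$ serves $xy$, then this orientation directs the tree path between $x$ and $y$ in one of the two senses. The $k$ orientations and their reversals, restricted to the active arcs, therefore fit every elementary direction. Lemma 2 gives $\kappa(v)\le2k=24d-20$. □

The proof constructs the test set in polynomial time. For planar networks it has at most 52 members. By Theorem 1 (iii), no constant bound holds for planar networks once $\delta=1$.

**Corollary 1.** *Let $\mathcal G$ be a class of networks. The number $\kappa(v)$ is bounded over all nondegenerate vertices of all CPLNFPs on networks in $\mathcal G$ if and only if some complete graph is a minor of no network in $\mathcal G$.*

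*Proof.* ⇐ This follows from Theorem 2 (ii) and [11, 12].

⇒ Suppose that $G$ has a $K_r$ minor. Since $G$ is connected, its nodes can be partitioned into connected, pairwise adjacent sets $B_0,\dots,B_{r-1}$. Take a spanning tree of each set, together with one arc $e_i$ between $B_0$ and $B_i$ for each $i\ge1$. Make the arcs $e_i$ active and take the standard vertex, which is nondegenerate.

For distinct $i,j\ge1$, an arc between $B_i$ and $B_j$ gives an elementary direction that traverses one of $e_i,e_j$ toward $B_0$ and the other away from it. For each $i$, record the members of a minimum test set that direct $e_i$ toward $B_0$. By Lemma 2, these $r-1$ subsets are distinct. Hence $\kappa(v)\ge\log(r-1)$. □

### 3.3. Conditions with arbitrary multipliers

Theorem 1 concerns conditions assembled from the problems $P(\varphi)$. We now allow multipliers of any kind.

**Definition 4.** *A linear condition of size $R$ at $v$ is a system of $R$ nonstrict linear inequalities and any number of linear equations in the one-sided slopes at $v$ and auxiliary real variables. Its coefficients do not depend on the slopes. For every choice of the slopes, it is solvable in the auxiliary variables if and only if $v$ is locally optimal.*

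The condition of [3] at a nondegenerate vertex is a linear condition of size $m-n+1$. At any vertex, using one price vector for each member of a minimum test set gives a linear condition of size at most $m\kappa(v)\le m2^{m_1}$.

For a graph $H$, let $\mathrm{STAB}(H)$ be the convex hull of the incidence vectors of its stable sets. Let $\mathrm{xc}(H)$ be the least number of inequalities in a linear system that projects onto $\mathrm{STAB}(H)$. Göös, Jain and Watson [10, Theorem 1 and the remark following it] constructed an infinite family of bounded-degree graphs, with $\nu$ nodes, for which $\mathrm{xc}(H)\ge2^{\Omega(\nu/\log\nu)}$.

**Theorem 3.** *For every graph $H$ with $\nu$ nodes and $\mu$ edges, there are a network with $3\nu+3\mu+1$ arcs and a degenerate vertex at which every linear condition has size*
$$R\ge\mathrm{xc}(H)-3\nu-1.\tag{3.5}$$
*Consequently, for infinitely many $m$, some degenerate vertex of a network with $m$ arcs requires size $2^{\Omega(m/\log m)}$.*

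*Proof.* The two directions of an active arc will play the role of a forbidden pair in the sense of [15]. Number the nodes of $H$ from 1 to $\nu$, and let $a\in[0,1]^\nu$ be a parameter.

For each edge $e$ of $H$, create an active arc $(\alpha_e,\beta_e)$ with left slope $\nu$ and right slope $-\nu$. These disjoint arcs form the forest of a standard vertex $v$. Add nodes $s_0,\dots,s_\nu$ and $r_1,\dots,r_\nu$, and the following bound arcs.

- The arcs $(s_{i-1},s_i)$ have slope 0, and the arc $(s_\nu,s_0)$ has slope 1.
- For each $i$ there is a *route* from $s_{i-1}$ to $s_i$. It begins with the arc $(s_{i-1},r_i)$, of slope $-a_i$. Further bound arcs lead it through the blocks $\{\alpha_e,\beta_e\}$ of all edges $e$ at $i$, in any fixed order, and then to $s_i$. It arrives at $\alpha_e$ and departs from $\beta_e$ if $i$ is the smaller end of $e$, and does the reverse otherwise. Its arcs that enter these blocks have slope $\nu$, and its last arc has slope 0.

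Consider the value $\min_\varphi c^\varphi\cdot g$ of an elementary direction $g$. A visit to a block $\{\alpha_e,\beta_e\}$, including the entering arc, contributes 0 if the active arc is traversed and $\nu$ if it is not. All other contributions total at least $-\nu$. The value is therefore nonnegative unless $g$ traverses the active arc of every such block that it visits.

Suppose that $g$ does so. Each of $\alpha_e,\beta_e$ has exactly one entering and one leaving bound arc, so $g$ cannot change routes inside a block. It thus passes through $s_0,\dots,s_\nu$ in order, using the routes of some set $S$ of nodes of $H$. No block is visited twice, so $S$ is stable. Every stable set arises in this way, and the value of its direction is $1-\sum_{i\in S}a_i$.

By Lemma 1, $v$ is locally optimal exactly when $a$ belongs to
$$B=\Big\{a\in[0,1]^\nu:\ \sum_{i\in S}a_i\le1\text{ for every stable set }S\Big\}.$$
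The slopes are affine functions of $a$. A linear condition of size $R$ therefore gives a system with $R+2\nu$ inequalities that projects onto $B$.

Since $\mathrm{STAB}(H)$ is down-closed and contains the unit vectors,
$$\mathrm{STAB}(H)=\Big\{x\ge0:\ \max_{a\in B}a\cdot x\le1\Big\}.$$
Following Martin [16], replace the inner maximum by its dual linear program. The dual has equations that are linear in $x$ and the dual variables, together with $R+2\nu$ sign constraints. Adding the bound on its objective and the inequalities $x\ge0$ gives a system with $R+3\nu+1$ inequalities that projects onto $\mathrm{STAB}(H)$. This proves (3.5).

For the graphs of [10] we have $\mu=O(\nu)$, so $m=\Theta(\nu)$, and the last assertion follows. □

The recent preprint [17] reports explicit graphs with $\mathrm{xc}(H)=2^{\Omega(\nu)}$. By (3.5), any such family with $O(\nu)$ edges raises the bound to $2^{\Omega(m)}$. Theorem 3 does not rely on that preprint.

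## 4. Conclusion

At a nondegenerate vertex, the $m-n+1$ linear problems used in [3] can be reduced to $O(\log(2m_1))$, and to $O(d)$ on $d$-sparse networks. Both bounds are best possible up to constant factors for problems selected independently of the slopes. At a degenerate vertex, each block containing active arcs can contribute its own factor of order $\log(2m_1/h)$, and in the worst case no linear condition of polynomial size exists. These lower bounds count linear problems and inequalities, and do not bound the running time of unrestricted algorithms. The exact constants remain open, including the largest value of $\kappa$ at a nondegenerate vertex of a planar network.
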